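\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{dfn*}{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WL}{\widetilde{W}_{\Psi_1}}
\newcommand{\lip}[1]{\Vert #1\Vert_{Lip}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{The $\Psi_1$-Lipschitz Metric and Bounded Couplings\\ Under Convexity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
E.~Milman's $\Psi_1$-Lipschitz metric compares two probability measures through the Laplace transforms of Lipschitz functions. Suppose that one of the two has a log-concave density on $\Real^n$, or a smooth density with non-negative generalized Ricci curvature on a convex domain of a Riemannian manifold, the other being arbitrary. It is shown that if their distance is at most $D$, then they admit a coupling whose displacement has $\Psi_1$ norm at most $CD$ and never exceeds $CD\log(e+\sigma/D)$. Here $1/\sigma$ is the Cheeger constant of the first measure, and $C$ is universal, so independent of the dimension. Both bounds have the optimal order. Under the same assumption, the metric is equivalent to a hereditary version of the $1$-Wasserstein distance, and one-sided domination of Laplace transforms amounts to a bounded density combined with a bounded displacement. The main tool is a dimension-free substitute for the doubling property.
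\end{abstract}

\section{Introduction}

Consider two Borel probability measures $\mu,\nu$ on a complete separable metric space $(M,d)$. They may be compared by coupling them: the Wasserstein distance $W_p(\mu,\nu)$, $p\in[1,\infty]$, is the least $L^p$ norm of $d(X,Y)$ over all pairs $X\sim\mu$, $Y\sim\nu$. Replacing the $L^p$ norm by $\Vert Z\Vert_{\Psi_1}:=\inf\{L>0 \,;\, \mathbb{E}e^{|Z|/L}\le2\}$ defines $W_{\Psi_1}(\mu,\nu)$.

They may also be compared through test functions. In his study of the stability of isoperimetric and functional inequalities, E.~Milman \cite[Section 5]{M12} introduced the \emph{$\Psi_1$-Lipschitz metric}:
\[
\WL(\mu,\nu):=\sup_g\frac{\abs{\log\int e^g d\nu-\log\int e^g d\mu}}{\lip{g}} ~.
\]
We take the supremum over bounded non-constant Lipschitz functions and allow the value $+\infty$. By truncation, this agrees with \cite{M12} for measures having all exponential moments. The metric is designed so that concentration inequalities pass from one measure to the other. One always has:
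\begin{equation}\label{eq:trivial}
W_1\le\WL\le W_\infty ~.
\end{equation}
The first inequality is from \cite{M12}, and the second holds since $g(Y)\le g(X)+\lip{g}\,d(X,Y)$. Milman suggested that $\WL$ might be related to $W_{\Psi_1}$, and left the relation undetermined.

The second inequality in (\ref{eq:trivial}) gives an obvious way to perturb $\mu$ by a finite amount in this metric, which is to move each point a bounded distance. \emph{Is there any other way?} In general there is (Proposition \ref{prop:semi}). The purpose of this work is to show that there is none when one of the two measures satisfies convexity assumptions, and to quantify this sharply. The relation with $W_{\Psi_1}$ is settled along the way.

\subsection{Setup}

From here on, $M$ is a complete connected smooth Riemannian manifold of any dimension $n\ge1$, and $d$ is its geodesic distance.

\begin{dfn*}
A probability measure $\mu$ satisfies the \emph{convexity assumptions} if $d\mu=e^{-\psi}dvol_M|_S$, where $S$ is open, any two points of $S$ are joined within $S$ by a minimizing geodesic of $M$, and one of the following holds:
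\begin{itemize}
\item $\psi\in C^\infty(S)$ and $Ric+Hess\,\psi\ge0$ on $S$;
\item $M=\Real^n$ and $\psi$ is convex.
\end{itemize}
\end{dfn*}

This is the case $\kappa=0$ of \cite{M12}, except that outside Euclidean space we require the density to be smooth. We write $\sigma=\sigma(\mu)$ for the reciprocal of the Cheeger constant, that is, the least constant so that:
\begin{equation}\label{eq:Cheeger}
\int|f-med_\mu f|\,d\mu\le\sigma\int|\nabla f|\,d\mu\qquad\forall\text{ Lipschitz } f ~.
\end{equation}
Under the convexity assumptions $\sigma<\infty$ (see \cite{M09,M10}), and so $\mu$ has a finite first moment. \emph{No assumption is made on the Borel probability measure $\nu$}, which may be singular.

\subsection{From Laplace transforms to couplings}

\begin{thm}\label{thm:main}
Let $\mu$ satisfy the convexity assumptions, and let $\WL(\mu,\nu)\le D$ for some $D\in(0,\infty)$. Then there is a coupling $X\sim\mu$, $Y\sim\nu$ so that:
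\[
\mathbb{E}\exp\brac{\frac{d(X,Y)}{CD}}\le2\qquad\text{and}\qquad d(X,Y)\le CD\log\brac{e+\frac{\sigma}{D}}\ \text{ almost surely},
\]
where $C$ is a universal constant.
\end{thm}

Thus, under the convexity assumptions on $\mu$, (\ref{eq:trivial}) improves to:
\[
c\,W_{\Psi_1}(\mu,\nu)\le\WL(\mu,\nu)\le W_\infty(\mu,\nu)\le C\brac{\WL(\mu,\nu)+\sigma} ~.
\]
The first inequality cannot be reversed: linear test functions show that two Gaussian measures on $\Real$ with different variances have $\WL=\infty$, although $W_{\Psi_1}<\infty$. In the setting of the theorem we also obtain:
\begin{equation}\label{eq:Wp}
W_p(\mu,\nu)\le CD\min\brac{p,\log(e+\sigma/D)}\qquad\forall p\in[1,\infty] ~,
\end{equation}
and this has the optimal order for all values of $p$ and $D/\sigma$ (Section \ref{sec:sharp}).

It is helpful to think of $\WL$ as a BMO norm of the displacement, and of the exponential moment bound as a John--Nirenberg inequality \cite{JN}. The next result supports this analogy. For $K\ge1$, let $\mathcal{B}_K(\mu)$ denote the set of probability measures $\mu'\le K\mu$. Define the \emph{hereditary $1$-Wasserstein distance} $W_1^\#(\mu,\nu)$ as the supremum over $K\ge1$ of the Hausdorff distance, in the metric $W_1$, between $\mathcal{B}_K(\mu)$ and $\mathcal{B}_K(\nu)$. It bounds the average cost of moving any portion of either measure, however small, onto some portion of the other.

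\begin{thm}\label{thm:dual}
If $\mu$ satisfies the convexity assumptions, then for every $\nu$:
\[
\WL(\mu,\nu)\le W_1^\#(\mu,\nu)\le C\,\WL(\mu,\nu) ~,
\]
where $C$ is a universal constant.
\end{thm}

\subsection{One-sided comparison}

To transfer concentration from $\mu$ to $\nu$, an upper bound on $d\nu/d\mu$ is used in \cite[Section 3]{M12}. Such a bound and a bound on $\WL$ are both special cases of:
\begin{equation}\label{eq:one-sided}
\int e^g d\nu\le K e^{D\lip{g}}\int e^g d\mu\qquad\forall\text{ bounded Lipschitz } g ~.
\end{equation}
Clearly (\ref{eq:one-sided}) holds if $W_\infty(\nu,\nu')\le D$ for some probability measure $\nu'\le K\mu$. Up to constants, this is the only way it can hold.

\begin{thm}\label{thm:one-sided}
Let $\mu$ satisfy the convexity assumptions, and let (\ref{eq:one-sided}) hold with $K\ge1$ and $D>0$. Then there is a probability measure $\nu'\le2K\mu$ with $W_\infty(\nu,\nu')\le300D$.
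\end{thm}

\subsection{Earlier work}

The stability results of \cite{M12} were developed further by Barthe--Milman \cite{BM}, using integral bounds on the density, and by Cattiaux--Guillin \cite{CG}, using the total-variation, Wasserstein and bounded-Lipschitz distances. We are not aware of any previous upper bound on $W_p$, $p>1$, in terms of $\WL$, even when $\mu$ is Gaussian. Criteria for a measure to be a bounded displacement of Lebesgue measure were given by Laczkovich \cite{L} and Sodin--Tsirelson \cite{ST}, with constants depending on $n$. For a density bounded below on a bounded convex domain, Bouchitt\'e--Jimenez--Rajesh \cite{BJR} bounded $W_\infty$ by a multiple of $W_p^{p/(p+n)}$.

The main difficulty here is the independence of the dimension. To compare the measures near a set $A$, one would like to test $g=-\lambda d(\cdot,A)$. But the neighbourhoods of $A$ may grow very fast, and at different rates around different parts of $A$. Suppressing this growth requires a large $\lambda$, which costs a factor $e^{D\lambda}$. Lemma \ref{lem:split} resolves this by splitting any set in two. The first part can be tested with slope $\lambda$, and the second expands so quickly that it can pay for a larger slope.

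The proof of that lemma relies on Klartag's needle decomposition \cite{K}. The later steps borrow classical devices: decomposition into Lipschitz atoms, as in the theory of Hardy--Sobolev spaces (cf.\ \cite{KS}); Lipschitz truncation \cite{AF}, extended to non-doubling spaces by Ambrosio--Bru\`e--Trevisan \cite{ABT}; and the Hamilton--Jacobi method for bounding transport costs \cite{BGL,GKO}.

\subsection{Organization}

Section \ref{sec:pre} states the results that we quote. Section \ref{sec:proj} derives the two consequences of convexity on which the rest is based. Theorems \ref{thm:one-sided}, \ref{thm:dual} and \ref{thm:main} are then proved, in this order, in Sections \ref{sec:sets}, \ref{sec:atoms} and \ref{sec:coupling}. Examples are collected in Section \ref{sec:sharp}.

\section{Preliminaries}\label{sec:pre}

The letters $c,C,C_0$ stand for positive universal constants, and $c,C$ may vary between lines. We write $A_r:=\{x \,;\, d(x,A)<r\}$, with $d(x,\emptyset)=+\infty$, and $B(x,r)$ for the open ball. The local Lipschitz constant of $f$ is denoted by $|\nabla f|$. Inequalities such as (\ref{eq:one-sided}) extend by truncation to Lipschitz functions which are only bounded above. The convexity assumptions are unaffected by rescaling $d$.

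\subsection{Duality}

We use Strassen's theorem \cite[Theorem 11]{S} in the following form.

\begin{thm}[Strassen]\label{thm:Strassen}
Let $\mu,\nu$ be probability measures and $K\ge1$. If $\nu(A)\le K\mu(A_r)$ for all Borel sets $A$, then $W_\infty(\nu,\nu')\le r$ for some probability measure $\nu'\le K\mu$.
\end{thm}

For $K>1$, one adds an isolated point $*$ which may be matched with every point of $M$, and applies the usual statement to $(\nu+(K-1)\delta_*)/K$ and $\mu$.

We also use Kantorovich duality \cite[Theorem 5.10]{V}. For a lower semi-continuous cost $\mathsf{c}:M\times M\to[0,\infty]$:
\begin{equation}\label{eq:Kant}
\min_{X\sim\mu,\,Y\sim\nu}\mathbb{E}\,\mathsf{c}(X,Y)=\sup\left\{\int\varphi\,d\nu-\int f d\mu \;;\; \varphi(y)-f(x)\le\mathsf{c}(x,y)\right\} ~.
\end{equation}
Here $f,\varphi$ may be taken bounded and Lipschitz, since $\mathsf{c}$ is an increasing limit of bounded Lipschitz costs. When $\mathsf{c}=d$, one may take $\varphi=f$ to be $1$-Lipschitz.

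\subsection{Needle decomposition}

\begin{thm}[Klartag {\cite[Theorems 1.4 and 1.5]{K}}]\label{thm:needle}
Let $\mu$ satisfy the convexity assumptions, and let $\phi$ be a bounded Borel function with $\int\phi\,d\mu=0$. Let $u$ maximize $\int u\phi\,d\mu$ among $1$-Lipschitz functions. Then there is a measurable set $T\subset S$, outside of which $\phi=0$ $\mu$-a.e., on which $|u(x)-u(y)|=d(x,y)$ is an equivalence relation. Its classes $I$, called needles, are open minimizing geodesics, parametrized by arclength by $t=u$. There is a disintegration
\[
\mu|_T=\int\mu_I\,d\mathfrak{q}(I) ~,
\]
where for $\mathfrak{q}$-a.e.\ $I$, the measure $\mu_I$ has a log-concave density on $I$ and $\int\phi\,d\mu_I=0$. The union of a $\mathfrak{q}$-measurable family of needles is measurable.
\end{thm}

This is stated in \cite{K} for smooth densities and $n\ge2$. For a general convex $\psi$ on $\Real^n$, apply it to Lebesgue measure on $S$ and the function $\phi e^{-\psi}$, and multiply each needle measure by $e^{-\psi}$. The case $n=1$ is elementary. We identify a needle with the interval $u(I)\subset\Real$.

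We will need one standard complement. For $\mathfrak{q}$-a.e.\ $I$:
\begin{equation}\label{eq:order}
\int_{(-\infty,t]}\phi\,d\mu_I\le0\qquad\forall t\in\Real ~.
\end{equation}
Indeed, a $W_1$-optimal plan between $\phi_+\mu$ and $\phi_-\mu$ is concentrated on pairs $(x,y)\in T\times T$ with $u(x)-u(y)=d(x,y)$. Such points share a needle and satisfy $u(x)\ge u(y)$. Hence $\int_{Z\cap\{u\le t\}}\phi\,d\mu\le0$ for every measurable union of needles $Z$. This gives (\ref{eq:order}) for rational $t$, and then for all $t$ by continuity.

\section{Projection onto log-Lipschitz densities}\label{sec:proj}

Throughout Sections \ref{sec:proj}--\ref{sec:coupling}, $\mu$ satisfies the convexity assumptions. The variational problem in the next proof is a form of the one defining the Lipschitz-regularized relative entropy of Dupuis and Mao \cite{DM}.

\begin{lem}\label{lem:proj}
Let $F:M\to[a,b]$ be a Borel function, where $0\le a\le b<\infty$ and $\int F d\mu>0$, and let $\lambda>0$. There is a $\lambda$-Lipschitz function $g$ with $a\le e^g\le b$ and $\int e^g d\mu=\int F d\mu$, and a set $T$ decomposed into log-concave needles, with the following properties. Outside $T$, $e^g=F$ $\mu$-a.e. On almost every needle, $g(t)=\lambda t$ and:
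\begin{equation}\label{eq:dom}
\int_{(-\infty,t]}F d\mu_I\le\int_{(-\infty,t]}e^g d\mu_I\qquad\forall t\in\Real ~,
\end{equation}
with equality at $t=+\infty$.
\end{lem}

\begin{proof}
We maximize $\mathcal{J}(g):=\int(Fg-e^g)d\mu$ over $\lambda$-Lipschitz functions. Truncating $g$ to $[\log a,\log b]$ does not decrease $\mathcal{J}$, so a maximizing sequence may be taken in this range. Its values at a fixed point $x_0$ are bounded, because
\[
\mathcal{J}(g)\le g(x_0)\int F d\mu+\lambda b\int d(x_0,x)\,d\mu(x) ~.
\]
By the Arzel\`a--Ascoli theorem and dominated convergence, there is a maximizer $g$ in this range.

Set $\phi:=F-e^g$. For a bounded $\lambda$-Lipschitz function $v$, differentiating $\mathcal{J}((1-s)g+sv)$ at $s=0^+$ gives $\int\phi v\,d\mu\le\int\phi g\,d\mu$. Constant functions $v$ show that $\int\phi\,d\mu=0$, and truncation extends the inequality to unbounded $v$. So Theorem \ref{thm:needle} and (\ref{eq:order}) apply with $u=g/\lambda$.
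\end{proof}

\subsection{A substitute for doubling}

\begin{lem}[Splitting Lemma]\label{lem:split}
Let $r>0$ and $\Lambda\ge2$. Every Borel set $E$ has a Borel partition $E=P\cup Q$ so that:
\begin{align}
&\int\exp\brac{-\Lambda\,d(x,P)/r}d\mu(x)\le e^{\Lambda}\mu(E) ~,\label{eq:P}\\
&\mu(B)\le2e^{-\Lambda/2}\mu(B_{2r})\qquad\forall\text{ Borel } B\subset Q ~.\label{eq:Q}
\end{align}
\end{lem}

\begin{proof}
Rescale so that $r=1$. If $\mu(E)=0$, take $P=\emptyset$. Otherwise apply Lemma \ref{lem:proj} with $F=1_E$ and $\lambda=\Lambda$, and set:
\[
P:=E\cap\{g\ge-\Lambda\} ~,\qquad Q:=E\cap\{g<-\Lambda\} ~.
\]
Then $g\ge-\Lambda-\Lambda d(\cdot,P)$ and $\int e^g d\mu=\mu(E)$, which gives (\ref{eq:P}).

Since $F\ne e^g$ on $Q$, we have $\mu(Q\setminus T)=0$. It therefore suffices to prove (\ref{eq:Q}) for each $\mu_I$, regarding $B$ as a subset of $I\cap(-\infty,-1)$. Let $w$ be the density of $\mu_I$, extended by zero. The function $e^{\Lambda t/2}w(t)$ is log-concave, so for some $t_*\in[-\infty,\infty]$ it is non-decreasing on $(-\infty,t_*)$ and non-increasing on $(t_*,\infty)$. Put $B^+:=B\cap(t_*+1,\infty)$ and $B^-:=B\setminus B^+$.

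For $t\in B^+$ we have $w(t)\le e^{-\Lambda/2}w(t-1)$, and so $\mu_I(B^+)\le e^{-\Lambda/2}\mu_I(B_2)$.

If $B^-\ne\emptyset$, let $\beta:=\sup B^-\le\min(-1,t_*+1)$. For $t<\beta-1$, the function $m(t):=e^{\Lambda t}w(t)$ satisfies $m(t-1)\le e^{-\Lambda/2}m(t)\le m(t)/2$. Using (\ref{eq:dom}) and summing a geometric series:
\[
\mu_I(B^-)\le\int_{-\infty}^{\beta}m(t)\,dt\le2\int_{\beta-2}^{\beta}m(t)\,dt\le2e^{-\Lambda}\mu_I(B_2) ~.
\]
Finally, $e^{-\Lambda/2}+2e^{-\Lambda}\le2e^{-\Lambda/2}$ for $\Lambda\ge2$.
\end{proof}

\subsection{Lipschitz truncation}

The same projection supplies the form of Lipschitz truncation needed in Section \ref{sec:coupling}.

\begin{lem}\label{lem:trunc}
Let $f:M\to[a,b]$ be Lipschitz, let $\lambda>0$, and set $R(\lambda):=\int_{\{|\nabla f|>\lambda/16\}}|\nabla f|\,d\mu$. There is a $\lambda$-Lipschitz function $f_{[\lambda]}:M\to[a,b]$ with:
\[
\lambda\,\mu(f\ne f_{[\lambda]})\le16R(\lambda) ~,\qquad\int|\nabla(f-f_{[\lambda]})|\,d\mu\le18R(\lambda) ~.
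\]
\end{lem}

\begin{proof}
Choose $\eps>0$ with $\eps(b-a)\le\log2$. Apply Lemma \ref{lem:proj} to $F:=e^{\eps(f-a)}$ with Lipschitz constant $\eps\lambda$, and put $f_{[\lambda]}:=a+g/\eps$. Then $F$ and $e^g$ take values in $[1,2]$, and $f_{[\lambda]}=f$ a.e.\ outside $T$.

Fix a needle and normalize $\mu_I$ to be a probability measure, with density $w$, distribution function $W$ and median $t_0$. Set $H:=\min(W,1-W)$. For any Lipschitz $\Phi$ on $I$ we have $\int\Phi(t)\,\mathrm{sign}(t-t_0)\,d\mu_I=\int_I\Phi'H\,dt$. So (\ref{eq:dom}) at $t_0$ yields:
\[
2\eps\int_I|\nabla f|H\,dt\ge\int_I F'H\,dt\ge\int_I(e^g)'H\,dt\ge\eps\lambda\int_I H\,dt ~.
\]
Since $w$ is log-concave, $w\circ W^{-1}$ is concave on $(0,1)$, and hence $2w(t_0)H\le w\le2w(t_0)$. As $\int_I Hw\,dt=1/4$, it follows that:
\[
\int|\nabla f|\,d\mu_I\ge2w(t_0)\int_I|\nabla f|H\,dt\ge\lambda w(t_0)\int_I H\,dt\ge\frac{\lambda}{8} ~.
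\]
Integrating over the needles:
\[
\lambda\mu(T)\le8\int_T|\nabla f|\,d\mu\le8R(\lambda)+\lambda\mu(T)/2 ~.
\]
Thus $\lambda\mu(T)\le16R(\lambda)$ and $\int_T|\nabla f|\,d\mu\le2R(\lambda)$. Both claims follow, since $\nabla(f-f_{[\lambda]})=0$ a.e.\ outside $T$.
\end{proof}

\section{Comparison on the level of sets}\label{sec:sets}

In the two proofs that follow we rescale so that $D=1/100$, and use the Splitting Lemma with $r=1$ and $\Lambda=j$, for integers $j\ge12$.

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:one-sided}]
Let $A$ be a Borel set and $V:=\mu(A_3)$. By Theorem \ref{thm:Strassen}, it suffices to show that $\nu(A)\le2KV$. For each $j$, split $A_1=P^j\cup Q^j$. By (\ref{eq:Q}):
\begin{equation}\label{eq:Qj}
\mu(Q^j)\le2e^{-j/2}V ~.
\end{equation}
Let $A^j$ be the set of $x\in A$ for which $j$ is the first index with $d(x,P^j)<1$. Note that if $x\in A$ and $d(x,P^i)\ge1$, then $B(x,1)\subset Q^i$.

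If $x\in A$ lies in no $A^j$, then $\mu(B(x,1))=0$ by (\ref{eq:Qj}). Testing $-\lambda d(\cdot,x)$ in (\ref{eq:one-sided}) gives $\nu(B(x,1/2))\le Ke^{\lambda/2+\lambda/100-\lambda}$ for all $\lambda>0$, so $x$ is outside the support of $\nu$. Hence $\nu(A)=\sum_j\nu(A^j)$.

Since $d(\cdot,P^j)\le d(\cdot,A^j)+1$, (\ref{eq:P}) gives $\int e^{-jd(\cdot,A^j)}d\mu\le e^{2j}V$. Outside $(A^j)_1$ we have $e^{-4jd(\cdot,A^j)}\le e^{-3j}e^{-jd(\cdot,A^j)}$. Testing $-4jd(\cdot,A^j)$, when $A^j\ne\emptyset$, we obtain:
\[
\nu(A^j)\le Ke^{0.04j}\int e^{-4jd(\cdot,A^j)}d\mu\le Ke^{0.04j}\brac{\mu((A^j)_1)+e^{-j}V} ~.
\]
For $j=12$ we use $\mu((A^j)_1)\le V$. For $j>12$ we have $(A^j)_1\subset Q^{j-1}$, so by (\ref{eq:Qj}) the last bracket is at most $4e^{-j/2}V$. Therefore:
\[
\nu(A)\le KV\Big(e^{0.48}(1+e^{-12})+4\sum_{j\ge13}e^{-0.46j}\Big)\le2KV ~.\qedhere
\]
\end{proof}

\subsection{The lower bound}

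As $\nu$ has no convexity, we cannot simply exchange the two measures.

\begin{prop}\label{prop:lower}
If $\WL(\mu,\nu)\le D$, $D>0$, then $\mu(A)\le2\nu(A_{600D})$ for all Borel sets $A$.
\end{prop}

\begin{proof}
Assume that $\mu(A)>0$, and this time split $A=P^j\cup Q^j$. Since $\mu(Q^j)\le2e^{-j/2}$, there is a first $j\ge12$ with $\mu(Q^j)\le e^{-j/4}\mu(A)$. Set $U:=(P^j)_2$.

If $j=12$, then $\mu(U)\ge(1-e^{-3})\mu(A)$. If $j>12$, then $B:=Q^{j-1}\cap P^j$ satisfies $\mu(B)\ge(e^{1/4}-1)e^{-j/4}\mu(A)$. Applying (\ref{eq:Q}) to $B\subset Q^{j-1}$:
\[
\mu(U)\ge\mu(B_2)\ge\tfrac12e^{(j-1)/2}\mu(B)\ge\tfrac1{14}e^{j/4}\mu(A) ~.
\]
In either case, $e^{-j/50}\mu(U)\ge0.7\mu(A)$. On the other hand, $\int e^{-jd(\cdot,U)}d\mu\le e^{3j}\mu(A)$ by (\ref{eq:P}). Using the assumption once in each direction:
\begin{align*}
0.7\mu(A)&\le e^{-j/50}\int e^{-2jd(\cdot,U)}d\mu\le\int e^{-2jd(\cdot,U)}d\nu\\
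&\le\nu(U_4)+e^{-4j}\int e^{-jd(\cdot,U)}d\nu\le\nu(A_6)+e^{-0.99j}\mu(A) ~.
\end{align*}
Since $j\ge12$, the assertion follows.
\end{proof}

Together, the two bounds reduce our problem to a linear one.

\begin{cor}\label{cor:linear}
Let $\WL(\mu,\nu)\le D$, $D>0$. There is a probability measure $\nu^*=(1+h)\mu$, with $-1/2\le h\le3/2$ and $W_\infty(\nu,\nu^*)\le600D$. For every Lipschitz function $g$ which is bounded above:
\begin{equation}\label{eq:linear}
\abs{\int e^g h\,d\mu}\le CD\lip{g}\int e^g d\mu ~.
\end{equation}
\end{cor}

\begin{proof}
By Theorem \ref{thm:one-sided}, there is a Markov kernel $\Pi$ which moves points by at most $300D$ and satisfies $\nu\Pi\le2\mu$. By Proposition \ref{prop:lower} and Theorem \ref{thm:Strassen}, there is a probability measure $\mu'\le2\nu$ with $W_\infty(\mu,\mu')\le600D$. Move the portion $\mu'/2$ of $\nu$ onto $\mu/2$, and the remainder by $\Pi$. The result is $\nu^*:=\mu/2+(\nu-\mu'/2)\Pi$, which lies between $\mu/2$ and $5\mu/2$.

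By (\ref{eq:trivial}), $\WL(\mu,\nu^*)\le601D$. With $y:=601D\lip{g}$, the left-hand side of (\ref{eq:linear}) is therefore at most $\min(e^y-1,3/2)\int e^g d\mu\le2y\int e^g d\mu$.
\end{proof}

\section{Comparison on the level of Lipschitz functions}\label{sec:atoms}

In this section and the next, $D$, $\nu^*$ and $h$ are as in Corollary \ref{cor:linear}.

\subsection{Functions with small support}

The test functions in (\ref{eq:linear}) are positive everywhere. We now pass to functions which vanish on most of the space. Denote:
\[
\N(b):=\lip{b}\;\mu(b\ne0) ~.
\]

\begin{prop}\label{prop:atoms}
For every bounded Lipschitz function $b$, $\abs{\int bh\,d\mu}\le CD\,\N(b)$.
\end{prop}

\begin{proof}
We may assume that $b\ge0$, by treating $b_+$ and $b_-$ separately, and that $b$ is non-constant. We will construct bounded Lipschitz functions $q_k\ge0$, $k\in\mathbb{Z}$, so that:
\begin{gather}
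\abs{\int bh\,d\mu}\le CD\,\N(b)+\sum_k\abs{\int q_kh\,d\mu} ~,\label{eq:step1}\\
\sum_k\N(q_k)\le\frac12\N(b) ~,\qquad\sum_k\int q_k\,d\mu\le\frac12\int b\,d\mu ~.\label{eq:step2}
\end{gather}
Repeating the construction for each non-zero $q_k$, we get after $m$ generations that $|\int bh\,d\mu|\le2CD\,\N(b)+2^{-m}\Vert h\Vert_\infty\int b\,d\mu$. The assertion follows on letting $m\to\infty$.

By homogeneity, assume that $\lip{b}=1$. Let $\tau_k$ be the piecewise linear tent function supported on $[2^{k-1},2^{k+1}]$ with peak $\tau_k(2^k)=2^k$. Then $b=\sum_kb_k$, where $b_k:=\tau_k\circ b$ is $2$-Lipschitz and is positive exactly on $E^k:=\{2^{k-1}<b<2^{k+1}\}$. Split $E^k=P^k\cup Q^k$ using Lemma \ref{lem:split}, with $\Lambda=10$ and $r=r_k:=2^{k-3}$. Define:
\[
p_k(x):=\sup_{z\in P^k}\brac{b_k(z)-2d(x,z)}_+ ~,\qquad q_k:=b_k-p_k ~,
\]
with $p_k=0$ if $P^k=\emptyset$. The function $p_k$ is $2$-Lipschitz, satisfies $0\le p_k\le b_k$, and equals $b_k$ on $P^k$. So $q_k$ is $4$-Lipschitz, takes values in $[0,2^k]$, and vanishes outside $Q^k$.

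By (\ref{eq:Q}), $\mu(Q^k)\le2e^{-5}\mu(2^{k-2}<b<2^{k+2})$. A point $x$ lies in at most four of the latter sets, and the corresponding numbers $2^k$ add up to at most $8b(x)$. Hence $\sum_k\N(q_k)\le32e^{-5}\N(b)$ and $\sum_k\int q_k\,d\mu\le16e^{-5}\int b\,d\mu$. This proves (\ref{eq:step2}).

For $P^k\ne\emptyset$, we write $p_k$ as the difference of $w_k+p_k$ and $w_k$, where:
\[
w_k:=r_k\exp\brac{-10\brac{d(\cdot,P^k)/r_k-4}_+} ~.
\]
Wherever $p_k>0$ we have $d(\cdot,P^k)<4r_k$, and hence $w_k=r_k$. Therefore:
\[
w_k+p_k=w_k(1+p_k/r_k)\le9w_k ~,
\]
and both $\log w_k$ and $\log(w_k+p_k)$ are $(12/r_k)$-Lipschitz. By (\ref{eq:P}), $\int w_k\,d\mu\le e^{50}r_k\,\mu(E^k)$. Two applications of (\ref{eq:linear}) now give $|\int p_kh\,d\mu|\le CD\mu(E^k)$. Since $\sum_k\mu(E^k)\le2\N(b)$, we obtain (\ref{eq:step1}).
\end{proof}

\subsection{The hereditary Wasserstein distance}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
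For a bounded function $f$, recall the elementary formula (cf.\ \cite{RU}):
\[
S^\mu_K(f):=\max_{\mu'\in\mathcal{B}_K(\mu)}\int f d\mu'=\min_{t\in\Real}\brac{t+K\int(f-t)_+d\mu} ~.
\]
The minimum is attained at any $t$ with $\mu(f>t)\le1/K\le\mu(f\ge t)$. The densities of the measures in $\mathcal{B}_K(\mu)$ form a convex weak-$*$ compact subset of $L^\infty(\mu)$. By (\ref{eq:Kant}) and the minimax theorem, the $W_1$ distance from a measure $\nu'$ to $\mathcal{B}_K(\mu)$ is thus $\sup_f(\int f d\nu'-S^\mu_K(f))$, over bounded $1$-Lipschitz $f$. The same holds with the measures exchanged, and so:
\begin{equation}\label{eq:sharp-dual}
W_1^\#(\mu,\nu)=\sup_{K,f}\abs{S^\nu_K(f)-S^\mu_K(f)} ~.
\end{equation}

Suppose that $L:=W_1^\#(\mu,\nu)<\infty$. If $\nu(f>t)>0$, take $K=1/\nu(f>t)$ in the inequality $S^\nu_K(f)\le S^\mu_K(f+L)$. This gives $\int(f-t)_+d\nu\le\int(f+L-t)_+d\mu$, which is trivial for the remaining $t$. Integrating against $\lambda^2e^{\lambda t}dt$, $\lambda>0$, we get $\int e^{\lambda f}d\nu\le e^{\lambda L}\int e^{\lambda f}d\mu$. By symmetry, $\WL(\mu,\nu)\le L$.

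Conversely, suppose that $\WL(\mu,\nu)\le D$. Choose a minimizing $t$ as above, either for $\mu$ or for $\nu^*$. In both cases $\mu(f>t)\le2/K$, since $\mu\le2\nu^*$. Proposition \ref{prop:atoms} gives $K|\int(f-t)_+h\,d\mu|\le CD$, and hence $|S^{\nu^*}_K(f)-S^\mu_K(f)|\le CD$. Also $|S^{\nu}_K(f)-S^{\nu^*}_K(f)|\le W_\infty(\nu,\nu^*)\le600D$. We conclude by (\ref{eq:sharp-dual}).
\end{proof}

\section{Construction of the coupling}\label{sec:coupling}

Set $\ell:=\log(e+\sigma/D)\ge1$.

\subsection{A gradient estimate}

\begin{prop}\label{prop:grad}
For every bounded Lipschitz function $f$:
\begin{equation}\label{eq:LlogL}
\abs{\int fh\,d\mu}\le C_0D\brac{1+\int|\nabla f|\min\brac{\ell,\log(e+|\nabla f|)}d\mu} ~.
\end{equation}
\end{prop}

\begin{proof}
In the notation of Lemma \ref{lem:trunc}, and since $R$ is non-increasing:
\begin{equation}\label{eq:diff}
\N(f_{[2\lambda]}-f_{[\lambda]})\le3\lambda\brac{\mu(f\ne f_{[\lambda]})+\mu(f\ne f_{[2\lambda]})}\le72R(\lambda) ~.
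\end{equation}
We first prove that:
\begin{equation}\label{eq:L1}
\abs{\int fh\,d\mu}\le CD\ell\int|\nabla f|\,d\mu ~.
\end{equation}

Suppose that $0\le f\le1$, and let $G:=\int|\nabla f|\,d\mu$, so that $R\le G$. Let $\lambda_j:=2^j/\sigma$, and let $J\le C\ell$ be the least non-negative integer with $\lambda_J\ge1/D$. Write:
\begin{equation}\label{eq:telescope}
f=f_{[\lambda_0]}+\sum_{0\le j<J}\brac{f_{[\lambda_{j+1}]}-f_{[\lambda_j]}}+\brac{f-f_{[\lambda_J]}} ~.
\end{equation}
Lemma \ref{lem:trunc} gives $\N(f_{[\lambda_0]})\le\mu(f>0)/\sigma+16G$ and $\int|f-f_{[\lambda_J]}|\,d\mu\le16DG$. We use $|h|\le3/2$ for the last term of (\ref{eq:telescope}), and Proposition \ref{prop:atoms} with (\ref{eq:diff}) for the others. This yields:
\[
\abs{\int fh\,d\mu}\le CD\brac{\ell G+\mu(f>0)/\sigma} ~.
\]
For a general bounded $f\ge0$, apply this to the slices $\min((f/\delta-i)_+,1)$, $i=0,1,\ldots$ Summing, multiplying by $\delta$ and letting $\delta\to0$, we get:
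\[
\abs{\int fh\,d\mu}\le CD\brac{\ell\int|\nabla f|\,d\mu+\frac1\sigma\int f d\mu} ~.
\]
Applying this to $(f-med_\mu f)_\pm$, and using (\ref{eq:Cheeger}) and $\int h\,d\mu=0$, we obtain (\ref{eq:L1}).

Now use (\ref{eq:telescope}) again, this time with $\lambda_j:=2^j$ and $J:=\lceil\ell\rceil$. We have $\N(f_{[1]})\le1$. The last term is bounded by (\ref{eq:L1}) and the second estimate of Lemma \ref{lem:trunc}. Thus:
\[
\abs{\int fh\,d\mu}\le CD\Big(1+\sum_{0\le j<J}R(2^j)+\ell R(2^J)\Big) ~.
\]
This implies (\ref{eq:LlogL}), since for all $z\ge0$:
\[
\sum_{0\le j<J}1_{\{z>2^{j-4}\}}+\ell\,1_{\{z>2^{J-4}\}}\le C\min(\ell,\log(e+z)) ~.\qedhere
\]
\end{proof}

\subsection{Integration along the Hamilton--Jacobi semi-group}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $L:=8C_0D$, and define the convex function $\theta$ and its Legendre transform by:
\[
\theta(t):=\begin{cases}e^{t/L}-1&0\le t\le L\ell\\+\infty&t>L\ell\end{cases} ~,\qquad\theta^*(y):=\sup_{t\ge0}\,(ty-\theta(t)) ~.
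\]
Given $y\ge0$, put $z:=Ly$ and $m:=\min(\ell,\log(e+z))\ge1$. Testing $t=Lm/2$, and using $\sqrt{x}-1\le x/4$:
\[
\theta^*(y)\ge zm/2-(\sqrt{e+z}-1)\ge zm/4-1 ~.
\]
Applying (\ref{eq:LlogL}) to $Lf$, we deduce that for every bounded Lipschitz $f$:
\begin{equation}\label{eq:theta}
\int fh\,d\mu\le1+\frac12\int\theta^*(|\nabla f|)\,d\mu ~.
\end{equation}

Fix such an $f$. Let $f_0:=f$, and for $s>0$ let $f_s(x):=\inf_y\{f(y)+s\theta(d(x,y)/s)\}$. This defines a semi-group, since $\theta$ is convex and non-decreasing and $M$ is geodesic. Given $x,x',y$, moving $y$ towards $x'$ produces a point $y'$ with $d(x',y')\le d(x,y)$ and $d(y,y')\le d(x,x')$. Hence $\lip{f_s}\le\lip{f}$, and consequently $0\le f_s-f_{s+\delta}\le\delta L\ell\lip{f}$. So $f_s(x)$ is bounded and Lipschitz in $(s,x)$.

For every tangent vector $\xi$ at $x$ we have $f_{s+\delta}(x)\le f_s(\exp_x(\delta\xi))+\delta\theta(|\xi|)$. At points of differentiability, this gives $\partial_sf_s\le-\theta^*(|\nabla f_s|)$. Since $1+sh\ge1/2$ for $s\in[0,1]$, (\ref{eq:theta}) yields for almost every such $s$:
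\[
\frac{d}{ds}\int f_s(1+sh)\,d\mu\le-\frac12\int\theta^*(|\nabla f_s|)\,d\mu+\int f_sh\,d\mu\le1 ~.
\]
Therefore $\int f_1\,d\nu^*-\int f d\mu\le1$. By (\ref{eq:Kant}) with the cost $\theta\circ d$, there are $X\sim\mu$ and $Z\sim\nu^*$ with $\mathbb{E}\,\theta(d(X,Z))\le1$. In other words:
\[
\mathbb{E}e^{d(X,Z)/L}\le2\qquad\text{and}\qquad d(X,Z)\le L\ell\ \text{ almost surely}.
\]
By Corollary \ref{cor:linear} and the gluing lemma, we may add $Y\sim\nu$ with $d(Z,Y)\le600D$. The pair $(X,Y)$ has the required properties.
\end{proof}

\section{Sharpness and the role of convexity}\label{sec:sharp}

When $D\ge\sigma/2$, translations in $\Real^n$ show that (\ref{eq:Wp}) has the right order. For smaller $D$ we use a logarithmic displacement, as the analogy with BMO suggests.

\begin{prop}\label{prop:sharp}
Let $\mu$ be uniform on $(-1,1)$, so that $\sigma=1$. For every $D\in(0,1/2]$ there is a measure $\nu$ with $\WL(\mu,\nu)\le D$ and:
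\[
W_p(\mu,\nu)\ge\frac{D}{2e}\min\brac{p,\log(1/D)}\qquad\forall p\in[1,\infty] ~.
\]
\end{prop}

\begin{proof}
Let $\frac{d\nu}{d\mu}(x):=1+\frac{D}{2x}1_{\{|x|>D\}}\in[1/2,3/2]$. If $g$ is $\lambda$-Lipschitz and $x>0$, then $|e^{g(x)}-e^{g(-x)}|\le\lambda x(e^{g(x)}+e^{g(-x)})$. Hence:
\[
\abs{\int e^g d\nu-\int e^g d\mu}\le\frac12\min(D\lambda,1)\int e^g d\mu ~,
\]
which implies that $\WL(\mu,\nu)\le D$. The increasing map from $\nu$ to $\mu$ is optimal for all $p$, and it moves the point $y$ by $\frac{D}{2}\log(1/\max(|y|,D))$. With $m:=\min(p,\log(1/D))$, this is at least $Dm/2$ on $\{|y|\le e^{-m}\}$, a set of $\nu$-measure $e^{-m}\ge e^{-p}$.
\end{proof}

\begin{rem}
Some assumption on $\mu$ is needed even to bound $W_2$. Let $\mu$ be uniform on $\{0,1\}$, and let $\nu$ have masses $1/2\pm\eps$ with $\eps\le1/4$. The same computation gives $\WL(\mu,\nu)\le2\eps$, whereas $W_2(\mu,\nu)=\sqrt{\eps}$.
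\end{rem}

Finally, Theorem \ref{thm:one-sided} and the almost sure bound in Theorem \ref{thm:main} fail under the $\kappa$-semi-convexity assumptions of \cite{M12}, for every $\kappa>0$, even in the presence of a Cheeger inequality.

\begin{prop}\label{prop:semi}
For every $\kappa>0$ there are probability measures $\mu=e^{-\psi}dx$ and $\nu$ on $(0,\infty)$, with $|\psi''|\le\kappa$, $\sigma(\mu)\le1$ and $\WL(\mu,\nu)\le2$, so that $W_\infty(\nu,\nu')=\infty$ for every $\nu'$ having a bounded density with respect to $\mu$.
\end{prop}

\begin{proof}
Choose a smooth $\psi$ with $\psi'\ge1$ and $|\psi''|\le\kappa$, and disjoint intervals $[a_k-l_k,a_k+1]$ with $l_k\ge k+2$, $k\ge1$, so that $\psi'=1$ on $[a_k-k,a_k+1]$ and:
\[
\mu(J_k')\ge e^{k(l_k+4)}\mu(J_k) ~,\qquad\text{where } J_k:=[a_k,a_k+1] ~,\ J_k':=J_k-l_k ~.
\]
This is possible by taking $l_k$ large, because $\psi$ can increase by $c\kappa l^2$ over an interval of length $l$ while $\psi'=1$ near both ends. Since $\psi'\ge1$, we have $\mu([x,\infty))\le e^{-\psi(x)}$. Hence $\int|f-f(0)|\,d\mu\le\int|f'|\,d\mu$, and so $\sigma\le1$. Writing $\mu_J$ for $\mu$ conditioned on $J$, set:
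\[
\nu:=\mu+\sum_{k\ge1}e^k\mu(J_k)\brac{\mu_{J_k}-\mu_{J_k'}}\ \ge\ \mu/2 ~.
\]

Let $g$ be $\lambda$-Lipschitz with $\int e^g d\mu=1$. For $k\ge\lambda$, the $k$-th summand changes the integral of $e^g$ by at most:
\[
e^k\frac{\mu(J_k)}{\mu(J_k')}\brac{e^{\lambda(l_k+1)}-1}\le\lambda e^{-2k} ~.
\]
The summands with $k<\lambda$ increase it by at most $e^\lambda$ in total. So $|\int e^g d\nu-1|\le\lambda/6$ when $\lambda\le1$, and $1/2\le\int e^g d\nu\le2e^\lambda$ when $\lambda>1$. Thus $\WL(\mu,\nu)\le2$.

On the other hand, $\nu([a_k,\infty))\ge e^k\mu(J_k)$, while $\mu([a_k-r,\infty))\le2e^r\mu(J_k)$ for $0\le r\le k$. If $\nu'\le K\mu$ and $W_\infty(\nu,\nu')\le r$, we would get $e^k\le2Ke^r$ for all $k\ge r$, which is impossible.
\end{proof}

\end{document}
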